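# The information in one scale of a conservative cascade

Claude

*Autonomous unpublished manuscript*

The usual estimators of the structure function based on the partition function at a single depth $l$ have a random bias of order $1/l$. We ask how much better an arbitrary function of the same data can do. For a linear one-parameter family of generators with finite support in $(0,1)\setminus\{\frac12\}$, we prove that the time-domain partition function at depth $l$, observed exactly at all orders, has Fisher information $O(l^{d+2}\log l)$. Here $d$ is the rank of the multiplicative group generated by the ratios of the support points. Outside a discrete set of parameter values, the information is at least of order $l^{d+2}$, and we construct an estimator with error $O_P(l^{-1-d/2})$. For beta generators with shape parameter at least 1 we prove a lower bound of order $l^{-5}$. That bound also holds for the Haar wavelet partition function when the total mass is unknown.

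*Keywords:* branching random walk; conservative cascade; Fisher information; martingale; minimax lower bound; structure function; wavelets

## 1. Introduction

A *conservative cascade* distributes mass over the dyadic subintervals of $[0,1]$ by repeated random splitting, with no gain or loss at any split. Multifractal analysis summarizes the $2^l$ masses or wavelet coefficients at depth $l$ by their power sums, the *partition function*. From these it estimates the *structure function* $\tau(q)$ of the splitting law.

Resnick *et al.* (2003) studied two wavelet estimators of $\tau(q)$. For small $q$, the estimator that uses one depth has a random bias of order $1/l$, which they describe as impossible to eliminate. The estimator that uses two consecutive depths has an error exponentially small in $l$. They also considered a time-domain estimator from one depth, which performed comparably in their simulations.

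Cascades with independent weights are treated by Troutman and Vecchia (1999) and Ossiander and Waymire (2000). Ludeña and Soulier (2014) establish the advantage of two-scale ratios for several other multifractal models. These works analyse particular estimators. They leave open whether the slow rate belongs to the estimator or to the data, and we know of no earlier lower bound addressing this question. The question has content because the partition function at all orders determines the exact values of $2^l$ masses. Only their order is lost.

We answer it for time-domain data and linear families of generators with finite support in $(0,1)\setminus\{\frac12\}$. Outside a discrete set of parameter values, the best possible error is $l^{-1-d/2}$ up to a factor $\sqrt{\log l}$, where $d$ is the rank defined in Section 2. So the rate $1/l$ can be beaten, but only by a power of $l$.

In many of these families, one depth of Haar coefficients gives an exponentially small error. This separates the wavelet method from the time-domain method. The separation uses knowledge of the total mass. For beta generators with shape parameter at least 1 and unknown total mass, we show that one depth of the wavelet partition function cannot give an error $o(l^{-5})$. We do not claim that the exponent 5 is sharp.

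The lower bounds rest on commutativity: a change of the generator at one depth can be moved to the preceding depth, leaving only an interaction between siblings. Our tools include the projections of Hoeffding (1948), the stacks of Diaconis and Fulton (1991), and moves on tables of counts in the spirit of Diaconis and Sturmfels (1998). The estimator uses the complex martingales of Biggins (1992) on the boundary of their region of $L_2$ convergence. For the phase diagram and fluctuations of these martingales, see Derrida *et al.* (1993), Hartung and Klimovsky (2018) and Iksanov *et al.* (2020).

Section 2 describes the models. Section 3 reduces the score to a quadratic form, and Section 4 supplies two auxiliary estimates. The lower bound is proved in Section 5, and the estimator is constructed in Section 6. Section 7 treats beta generators, and Section 8 lists some open problems.

## 2. The cascade and its partition functions

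The generator $W$ takes values in $(0,1)$ and satisfies $W\stackrel d=1-W$. Attach independent copies $W_u$ to the nodes $u$ of the binary tree, and set
$$\mu_\emptyset=1,\qquad \mu_{u0}=\mu_uW_u,\qquad \mu_{u1}=\mu_u(1-W_u).$$
The structure function is $\tau(q)=1+\log_2\mathrm EW^q$. With $|u|$ denoting depth, the time-domain and Haar wavelet partition functions are
$$U(q,l)=\sum_{|u|=l}\mu_u^q,\qquad Z(q,l)=\sum_{|u|=l}\mu_u^q|2W_u-1|^q,\qquad q>0.$$
The one-scale estimators of Resnick *et al.* (2003) are $l^{-1}\log_2Z(q,l)$ and $l^{-1}\log_2U(q,l)$. We allow any function of $U(\cdot,l)$, or of $Z(\cdot,l)$. Observing $U(\cdot,l)$ is the same as observing the multiset $\{\mu_u:|u|=l\}$.

Until Section 7 we consider the following family. Fix $m\ge2$, distinct numbers $w_1,\dots,w_m\in(0,\frac12)$, and distinct probability vectors $p^0,p^1$ with $p_a^0+p_a^1>0$ for all $a$. For $0<\theta<1$, let
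$$p_a=(1-\theta)p_a^0+\theta p_a^1,\qquad P_\theta[W=w_a]=P_\theta[W=1-w_a]=p_a/2.\tag{2.1}$$
Call $q$ *informative* if $\tau_0(q)\ne\tau_1(q)$. This excludes finitely many $q>0$, and only $q=1$ when $m=2$.

The ratios of the $2m$ values of $W$ generate a multiplicative group isomorphic to $\mathbb Z^d$. We call $d$ the *rank*. Let $J_l(\theta)$ be the Fisher information in $U(\cdot,l)$.

**Example 1.** Let $m=2$. If $\rho>0$ solves $\rho^2+\rho^3=1$, then also $\rho+\rho^5=1$, so $(w_1,w_2)=(\rho^3,\rho^5)$ has rank 1. The pairs $(\frac13,\frac14)$ and $(\frac13,\frac25)$ have ranks 2 and 3. The corresponding rates $l^{-1-d/2}$ are $l^{-3/2}$, $l^{-2}$ and $l^{-5/2}$.

**Example 2.** Since $\sum_{|u|=l}\mu_u=1$,
$$\mathrm E\big(Z(1,l)-\mathrm E|2W-1|\big)^2=2^{l\tau(2)}\operatorname{var}|2W-1|,\qquad \tau(2)<0.$$
Thus $Z(1,l)$ determines $\theta$ with exponentially small error whenever $\mathrm E_\theta|2W-1|$ depends on $\theta$. This always happens when $m=2$.

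Say that $u$ has *type* $A_u=a$ if $W_u\in\{w_a,1-w_a\}$. Since order is not observed, we may assume that $u0$ receives the fraction $w_a$. Let $y_a,y_a',X_u\in\mathbb Z^d$ correspond to $w_a/w_1$, $(1-w_a)/w_1$ and $\mu_u/w_1^{|u|}$. The $2m$ *steps* $y_a,y_a'$ are distinct, include $0$, and generate $\mathbb Z^d$.

A *site* is a pair $s=(k,x)$ with $x$ a sum of $k$ steps. Its depth is $|s|=k$, and its children of type $a$ are $s_a=(k+1,x+y_a)$ and $s_a'=(k+1,x+y_a')$. Let $N_s$ count the nodes with $(|u|,X_u)=s$, and let $n_{s,a}$ count those of type $a$. Then
$$N_{(0,0)}=1,\qquad N_t=\sum_{(s,a):\,t\in\{s_a,s_a'\}}n_{s,a},\qquad \sum_an_{s,a}=N_s.\tag{2.2}$$
The data generate the $\sigma$-field $\mathcal D_l=\sigma(N_t:|t|=l)$. Unless otherwise stated, sites have depth less than $l$, so there are $O(l^{d+1})$ of them.

Positive constants $c,C$ may change from line to line. They are uniform for $\theta$ in compact subsets of $(0,1)$.

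## 3. Reduction of the score

Put $h(a)=\partial_\theta\log p_a$. The score of the complete tree is $S=\sum_{|u|<l}h(A_u)$, and
$$J_l=\|\mathrm E(S\mid\mathcal D_l)\|_2^2.$$

Choose vectors $e(a)\in\mathbb R^{m-1}$ whose coordinates, together with the constant 1, form an orthonormal basis of $L_2(p)$. Completeness of this basis gives
$$n_{s,a}-p_aN_s=p_a\,e(a)\cdot\sum_bn_{s,b}e(b).\tag{3.1}$$
Give each site an independent *stack* $A_{s,1},A_{s,2},\dots$ of i.i.d. types, and let the nodes at $s$ take the first $N_s$ entries. Set
$$\zeta_s=(N_s\vee1)^{-1/2}\sum_{i\le N_s\vee1}e(A_{s,i}),\qquad \beta_{s,a}=\frac{n_{s,a}}{\sqrt{N_{s_a}N_{s_a'}}}\in[0,1],$$
with $0/0=0$. Given the stacks at smaller depths, the vectors $\zeta_s$ of one depth are independent. They have mean zero, identity covariance, and bounded moments of each order.

**Proposition 3.1.** *There are bounded matrices $R_a$ such that $\mathrm E(S\mid\mathcal D_l)=\mathrm E(lh(A_\emptyset)+Q\mid\mathcal D_l)$, where*
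$$Q=\sum_{|s|\le l-2}\sum_a(l-1-|s|)\,\beta_{s,a}\,\zeta_{s_a}^{\mathsf T}R_a\zeta_{s_a'}.\tag{3.2}$$

*Proof.* Write $X\equiv Y$ if $\mathrm E(X-Y\mid\mathcal D_l)=0$. Let $g$ be a function of the data and let $|u|\le l-2$. Denote by $\bar g(a;b,b')$ the expectation of $g$ given $(A_u,A_{u0},A_{u1})=(a,b,b')$. The triples $(a,b,b)$ and $(b,a,a)$ produce the same four masses two levels below $u$. Hence
$$\bar g(a;b,b)=\bar g(b;a,a).$$
Define $f(a,b,b')=(h(b)-h(a))1_{[b=b']}/p_b$. By antisymmetry,
$$\mathrm E\big(g\,f(A_u,A_{u0},A_{u1})\big)=\sum_{a,b}p_ap_b\,(h(b)-h(a))\,\bar g(a;b,b)=0.$$
Thus $f(A_u,A_{u0},A_{u1})\equiv0$.

The function $h(b)+h(b')-h(a)-f(a,b,b')$ has mean zero in each of $b$ and $b'$ separately. It can therefore be written as $e(b)^{\mathsf T}R_ae(b')$. With $H_k=\sum_{|u|=k}h(A_u)$, we obtain
$$H_{k+1}-H_k\equiv\sum_{|u|=k}e(A_{u0})^{\mathsf T}R_{A_u}e(A_{u1}).$$
Condition on all the counts $n_{s,a}$ and on the types up to depth $k$. The types at depth $k+1$ are then uniformly allocated within each site, independently between sites. Since $s_a\neq s_a'$, the conditional mean of the last sum is
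$$\sum_{|s|=k}\sum_a\beta_{s,a}\zeta_{s_a}^{\mathsf T}R_a\zeta_{s_a'}.$$
The result follows from $S=lH_0+\sum_{k\le l-2}(l-1-k)(H_{k+1}-H_k)$. □

We record two variance bounds. If bounded coefficients $b_{s,a}$ are determined by the stacks of depth at most $|s|$, then
$$\mathrm E\Big(\sum b_{s,a}\zeta_{s_a}^{\mathsf T}R_a\zeta_{s_a'}\Big)^2\le C\sum\mathrm Eb_{s,a}^2.\tag{3.3}$$
Indeed, terms involving different pairs of sites are orthogonal, and each pair occurs a bounded number of times. For a constant symmetric matrix $B$,
$$\mathrm E(\zeta^{\mathsf T}B\zeta-\operatorname{tr}B)^2\le C\operatorname{tr}B^2.\tag{3.4}$$
To see this, order the sites by depth. Both $\zeta_s^{\mathsf T}B_{ss}\zeta_s-\operatorname{tr}B_{ss}$ and $\zeta_s^{\mathsf T}\sum_{t<s}B_{st}\zeta_t$ are martingale differences.

Proposition 3.1 and (3.3) already give $J_l\le Cl^{d+3}$. To gain a further power of $l$, we show that the data see only about $l^d$ of the $l^{d+1}$ coordinates of $\zeta$.

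## 4. Sparse and dense sites

**Proposition 4.1.** *For $K\ge2$, the expected number of sites with $1\le N_s\le K$ is at most $Cl^d\log K$.*

*Proof.* At depth $j$ there are $2^j$ nodes and $O(j^d)$ sites. So there are a fixed $j$ and a point $y$ with $\mathrm EN_{(j,y)}\ge2$. The sites lie on $O(l^d)$ progressions $\{s+i(j,y):i\in\mathbb Z\}$.

Along a progression, the descendants of any node contain a Galton–Watson process whose offspring number has mean at least 2 and is at most $2^j$. From size $n$, this process grows by a factor of at least $3/2$ with probability at least $\max(2^{-jn},1-C/n)$. Hence it does so at every step with probability at least $c$.

Therefore, from each occupied site of the progression, with conditional probability at least $c$ the counts exceed $K$ forever after $C\log K$ further steps. The number of visits to $[1,K]$ is thus stochastically bounded by $C\log K$ times a geometric variable. □

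Now put
$$K=l^\kappa,\qquad \epsilon=K^{-1/4},\qquad L=K^{1/100},$$
where $\kappa$ is a large constant and $l$ is large. Call a quantity *negligible* if it is $O(l^CK^{-c})$ with exponents $C,c$ independent of $\kappa$.

Let $\nu_{s,a}(N)$ count the entries equal to $a$ among the first $N$ entries of the stack at $s$. We define two auxiliary populations $(N^\pm,n^\pm)$ by the first two equations of (2.2) and the following rule. Call $s$ *dense* if $N_s^+\ge K$. At a dense site, set
$$n_{s,a}^+=\lceil(p_a+\epsilon)N_s^+\rceil,\qquad n_{s,a}^-=0\vee\lfloor p_aN_s^--\epsilon N_s^+\rfloor.$$
At any other site, set $n_{s,a}^\pm=\nu_{s,a}(N_s^\pm)$. By induction, $N^-\le N^+$.

Let $\mathcal H$ be generated by the set of dense sites and the stacks at the other sites. Both populations are $\mathcal H$-measurable. Their construction never reads a dense stack, so given $\mathcal H$ the dense stacks are independent and have their original law.

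Call an integer array $n$ *compatible* if it satisfies (2.2) and, at each site that is not dense, $N_s\ge0$ and $n_{s,a}=\nu_{s,a}(N_s)$. Define the linear map
$$\xi(n)=\Big((N_s^+)^{-1/2}\sum_an_{s,a}e(a)\Big)_{s\text{ dense}},$$
and write $\xi$ for its value at the true counts. From now on, the vector $\zeta$ is also restricted to the dense sites.

**Proposition 4.2.** *There is an event $\Omega_0\in\mathcal H$ with the following properties.*

(i) *The complement of $\Omega_0\cap[|\xi|\le L/2]$ has negligible probability.*

(ii) *On $\Omega_0$, every compatible array with $|\xi(n)|\le L$ is non-negative. It satisfies $(1-K^{-1/8})N_s^+\le N_s\le N_s^+$ at all sites, and $|n_{s,a}-p_aN_s|\le\epsilon N_s^+$ at dense sites. Moreover,*
$$P(n\mid\mathcal H)=C_{\mathcal H}\exp\big\{-\tfrac12|\xi(n)|^2+O(l^CK^{-1/10})\big\}.\tag{4.1}$$

*Proof.* We first show by induction on depth that
$$\mathrm E(N_s^+-N_s^-\mid n^+)\le C\epsilon|s|N_s^+.$$
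At a dense site we have $n_{s,a}^+\ge p_aN_s^+$ and
$$n_{s,a}^+-n_{s,a}^-\le p_a(N_s^+-N_s^-)+4\epsilon N_s^+.$$
So the expected relative deficit increases by at most $4\epsilon/p_a$. At any other site, given $n^+$, the first $N_s^+$ stack entries are in uniformly random order, independently of $N_s^-$. There the expected relative deficit is unchanged. This proves the claim.

Let $\Omega_0$ be the event that $N_s^-\ge(1-K^{-1/8})N_s^+$ for all $s$. By Markov's inequality, $P(\Omega_0^c)\le Cl^{d+2}K^{-1/8}$.

For (ii), equation (3.1) gives $|n_{s,a}-p_aN_s|\le CL\sqrt{N_s^+}\le\epsilon N_s^+$ at dense sites. Since $\nu_{s,a}$ is monotone, induction on depth gives $n^-\le n\le n^+$ and $N^-\le N\le N^+$ on $\Omega_0$. The conditional probability of $n$ is a product of multinomial probabilities over the dense sites. By Stirling's formula, the factor at $s$ is a constant multiple of
$$N_s^{-(m-1)/2}\exp\Big\{-\frac{N_s^+}{2N_s}|\xi_s(n)|^2+O(L^3K^{-1/2})\Big\}.$$
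Replacing $N_s$ by $N_s^+$ gives (4.1).

On $\Omega_0\cap[|\zeta|\le L/2]$, the same induction applies to the true counts and gives $|\xi|\le|\zeta|$. Since $\mathrm E|\zeta|^2\le Cl^{d+1}$, statement (i) follows. □

## 5. The lower bound

**Theorem 5.1.** *For the family (2.1), uniformly for $\theta$ in compact subsets of $(0,1)$,*
$$J_l(\theta)\le Cl^{d+2}\log l,\qquad l\ge2.$$

*Proof.* Call $s$ *interior* if $|s|\le l-2$ and both $s$ and all its $2m$ children are dense. This property is determined by the stacks of depth at most $|s|$. Put $\Omega_1=\Omega_0\cap[|\xi|\le L]$.

A non-interior site of depth at most $l-2$ has $N_s^+\le CK$, and hence $N_s\le CK$ on $\Omega_1$. There are $O(l^d)$ sites of depth $l-1$. On $\Omega_1$ every dense site is occupied. For large $\kappa$, Propositions 4.1 and 4.2 therefore give
$$\mathrm E\,\#\{s\text{ non-interior}:\ s\text{ is occupied or dense}\}\le Cl^d\log l.\tag{5.1}$$
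Write $Q=Q_0+Q_1$, where $Q_1$ collects the terms of (3.2) with $s$ interior. By (3.3) and (5.1), $\mathrm EQ_0^2\le Cl^{d+2}\log l$. It remains to treat $Q_1$.

On $\Omega_1$, replace $\zeta$ by $\xi$ in $Q_1$, and replace $\beta_{s,a}$ by $p_aN_s^+(N^+_{s_a}N^+_{s_a'})^{-1/2}\le1$. Proposition 4.2 shows that the error is negligible. Thus
$$Q_1=\xi^{\mathsf T}B\xi+\text{a negligible term},\tag{5.2}$$
where $B$ is symmetric and $\mathcal H$-measurable. Its diagonal blocks vanish, and each row has a bounded number of non-zero entries. Hence $\operatorname{tr}B=0$ and $\|B\|\le Cl$.

We next find directions that the data cannot see. For interior $s$ and $a\ne b$, consider the *move* corresponding to the replacement of $(a,b,b)$ by $(b,a,a)$:

- subtract 1 from $n_{s,a}$, $n_{s_a,b}$ and $n_{s_a',b}$;
- add 1 to $n_{s,b}$, $n_{s_b,a}$ and $n_{s_b',a}$.

A move changes $N$ only at four dense children of $s$. It preserves compatibility and the counts $N_t$ at depth $l$.

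Let $\Gamma$ be the group generated by the moves. The map $\xi(\cdot)$ is injective on the real span of $\Gamma$, by (3.1), the homogeneous form of (2.2), and induction on depth. So $\xi(\Gamma)$ is a lattice in its span $\mathbb V$. It is generated by vectors of length at most $CK^{-1/2}$, so its Voronoi cell in $\mathbb V$ has diameter $O(l^CK^{-1/2})$.

The images of the moves at $s$ have components at $s$ proportional to $e(b)-e(a)$, and these span $\mathbb R^{m-1}$. Their other components lie at greater depth. Hence $\dim\mathbb V$ is at least $m-1$ times the number of interior sites. If $\Pi$ is the orthogonal projection onto $\mathbb V^\perp$, then (5.1) gives
$$\mathrm E\operatorname{rank}\Pi\le Cl^d\log l.\tag{5.3}$$

Let $\mathcal G$ be generated by $\mathcal H$, the event $\Omega_1$, the coset $n+\Gamma$ on $\Omega_1$, and the whole array $n$ off $\Omega_1$. Then $\mathcal D_l\subset\mathcal G$. The event $\Omega_2=\Omega_1\cap[|\Pi\xi|\le L/2]$ belongs to $\mathcal G$, and its complement has negligible probability.

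On $\Omega_2$, the conditional law of $v=\xi-\Pi\xi$ given $\mathcal G$ is carried by a translate of $\xi(\Gamma)$, intersected with a centred ball of radius between $L/2$ and $L$. By (4.1), its weights are proportional to $e^{-|v|^2/2}(1+O(l^CK^{-1/10}))$. Spread each weight uniformly over its Voronoi cell. The result is a density of the same form, on a set lying between the centred balls of radii $L/3$ and $2L$ in $\mathbb V$.

On that set the quadratic form in (5.2) is $O(lL^2)$. Both $L^2K^{-1/10}$ and the Gaussian tail beyond $L/3$ contribute negligibly. So we may compute its mean as if $v$ were standard normal on $\mathbb V$. Using $\operatorname{tr}B=0$, we get on $\Omega_2$
$$\mathrm E(Q_1\mid\mathcal G)=\xi^{\mathsf T}\Pi B\Pi\xi-\operatorname{tr}(\Pi B\Pi)+\text{a negligible term}.$$
Here $\xi$ may again be replaced by $\zeta$. The contribution of $\Omega_2^c$ to the second moment is negligible, since $\|Q_1\|_4\le Cl^C$.

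Finally, apply (3.4) conditionally on $\mathcal H$, and use (5.3). For large $\kappa$,
$$\|\mathrm E(Q_1\mid\mathcal D_l)\|_2^2\le\|\mathrm E(Q_1\mid\mathcal G)\|_2^2\le1+C\,\mathrm E\operatorname{tr}\big((\Pi B\Pi)^2\big)\le Cl^{d+2}\log l.$$
Proposition 3.1 completes the proof. □

**Corollary 5.1.** *In the family (2.1), fix $\theta_0\in(0,1)$ and an informative $q$, and put $\delta_l=l^{-1-d/2}(\log l)^{-1/2}$. There is $c>0$ such that, for all large $l$, every function $\hat\tau$ of $U(\cdot,l)$ satisfies*
$$\sup_{|\theta-\theta_0|\le\delta_l}P_\theta\big[|\hat\tau-\tau_\theta(q)|\ge c\delta_l\big]\ge\tfrac13.$$

*Proof.* The total variation distance between the laws of the data at $\theta_0$ and $\theta_1$ is at most $\frac12\int_{\theta_0}^{\theta_1}J_l^{1/2}\,d\theta$. This is at most $\frac13$ for $\theta_1=\theta_0+c'\delta_l$ with $c'$ small. Every test between the two values then errs with probability at least $\frac13$ under one of them. Since $\partial_\theta\tau_\theta(q)\ne0$, the claim follows. □

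## 6. Estimation: attaining the exponent

For $z,w\in\mathbb C^d$, define
$$\phi_a(z)=e^{z\cdot y_a}+e^{z\cdot y_a'},\qquad \Phi=\sum_ap_a\phi_a,\qquad M_k(z)=\Phi(z)^{-k}\sum_{|u|=k}e^{z\cdot X_u},$$
$$\lambda(z,w)=\frac{\Phi(z+w)}{\Phi(z)\Phi(w)},\qquad \gamma(z,w)=\frac{\sum_ap_a\phi_a(z)\phi_a(w)}{\Phi(z)\Phi(w)}-1,\qquad r(z)=\log\lambda(z,\bar z).$$
We display dependence on $\theta$ when needed. For each trial value of $\theta$, the function $M_l$ is observable. The martingale $M_k(z)$ is $L_2$-bounded where $r<0$, and our estimator locates the boundary $\{r=0\}$.

Call $\theta_0$ *regular* if there is a point $z_0$, with $|\operatorname{Re}z_0\cdot y|<10^{-3}$ for every step $y$, at which
$$r=0,\qquad\nabla r\ne0,\qquad\partial_\theta r\ne0,\qquad\gamma(z_0,\bar z_0)>0,\qquad|\lambda(z_0,z_0)|<1.\tag{6.1}$$

**Proposition 6.1.** *The values of $\theta$ that are not regular have no accumulation point in $(0,1)$.*

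*Proof.* Fix $\theta_*$. We have $\Phi(0)=2$, while the mean of $|\Phi(it)|^2$ over $[0,2\pi]^d$ is $2\sum p_a^2<2$. So $r$ has a purely imaginary zero in the closure of $\{r<0\}$. Near this zero, $r=\log\Phi(2\operatorname{Re}z)-\log|\Phi(z)|^2$ is smooth and subharmonic.

Take a very close point of $\{r<0\}$, and the largest ball about it contained in $\{r<0\}$. By Hopf's boundary lemma, $\nabla r\ne0$ where this ball touches $\{r=0\}$. Near the touching point, and for $\theta$ near $\theta_*$, the zero set therefore has a real-analytic parametrization $z(\theta,\omega)$ with $\omega\in\mathbb R^{2d-1}$.

Suppose $\partial_\theta r$ vanished at every $(\theta,z(\theta,\omega))$. Then the hypersurface would not move with $\theta$. At each of its points, the quadratic polynomial $\theta\mapsto|\Phi_\theta(z)|^2-\Phi_\theta(2\operatorname{Re}z)$ would vanish identically, and so would its leading coefficient $|\Phi_1(z)-\Phi_0(z)|^2$. But a non-zero entire function cannot vanish on a real hypersurface. By analyticity in $\theta$, the first three conditions of (6.1) can thus be met for all $\theta$ in a punctured neighbourhood of $\theta_*$.

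These three conditions are open on the hypersurface. Failure of the fourth forces $\phi_1(z)=\phi_2(z)$. Failure of the fifth forces $|\Phi(2z)|=\Phi(2\operatorname{Re}z)$, hence $\operatorname{Im}z\in\pi\mathbb Z^d$, and hence $\Phi(2z)=\Phi(z)^2$. Neither holomorphic equation holds identically, so a small displacement along the hypersurface secures both conditions. □

Fix a regular $\theta_0$ and a corresponding $z_0$. The next three propositions hold uniformly in sufficiently small neighbourhoods of them. Put $G_k(x)=\sum_{0\le j<k}x^j$. For $z$ near $z_0$ and $w$ near $\bar z_0$, set
$$Y_k(z,w)=M_k(z)M_k(w)-\gamma(z,w)\,G_k(\lambda(z,w))\,M_k(z+w).$$

**Proposition 6.2.** *The sequence $Y_k(z,w)$ is a martingale with mean 1. For $z_1,z_3$ near $z_0$ and $z_2,z_4$ near $\bar z_0$, write $\lambda_{ij}=\lambda(z_i,z_j)$. Then*
$$\mathrm E\,Y_l(z_1,z_2)Y_l(z_3,z_4)=f_1G_l(\lambda_{14})G_l(\lambda_{23})+f_2G_l(\lambda_{14})+f_3G_l(\lambda_{23})+f_{4,l},\tag{6.2}$$
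*where the coefficients are holomorphic and bounded uniformly in $l$.*

*Proof.* Let $\Delta_i=M_{k+1}(z_i)-M_k(z_i)$ and $\gamma_{ij}=\gamma(z_i,z_j)$. For $I\subset\{1,2,3,4\}$, put $z_I=\sum_{i\in I}z_i$ and
$$V_I=\prod_{i\in I}\Phi(z_i)^{-k}\sum_{|u|=k}e^{z_I\cdot X_u}.$$
Condition on the tree up to depth $k$. For $|I|\ge2$, the joint cumulant of $(\Delta_i)_{i\in I}$ is a bounded multiple of $V_I$. For a pair it equals $\gamma_{ij}V_{ij}$. Moreover, the increment of $Y_k(z_1,z_2)$ is
$$M_k(z_1)\Delta_2+M_k(z_2)\Delta_1+(\Delta_1\Delta_2-\gamma_{12}V_{12})-\gamma_{12}G_{k+1}(\lambda_{12})(M_{k+1}-M_k)(z_{12}).$$
Each term has conditional mean zero, which proves the martingale property.

The one-step recursion for second moments gives
$$\mathrm E\Big|\sum_{|u|=k}e^{z\cdot X_u}\Big|^2\le C(k+1)\max\{|\Phi(z)|^2,\Phi(2\operatorname{Re}z)\}^k.$$
Recall that $|\Phi(z_i)|^2$ is close to 2. By (6.1), there is $\varrho<1$ such that $\|V_I\|_2\le C\varrho^k$ when $|I|\ge3$, $I=\{1,3\}$ or $I=\{2,4\}$. Similarly, $\|(M_{k+1}-M_k)(v)\|_2\le C\varrho^k$ for $v$ near $2\operatorname{Re}z_0$.

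Conditional independence also gives
$$\mathrm E|\Delta_i|^4\le Ce^{2kr(z_i)}\,\mathrm EM_k(2\operatorname{Re}z_i)^2\le Ce^{2kr(z_i)}.$$
So for any given $\eta>0$, shrinking the neighbourhoods ensures that $\|M_k(z_i)\|_4$ and $|G_k(\lambda_{ij})|$ are $O(e^{\eta k})$.

Up to an exponentially small error, the expected product of the two increments of $Y$ is therefore
$$\mathrm E\big[\gamma_{14}V_{14}M_k(z_2)M_k(z_3)+\gamma_{23}V_{23}M_k(z_1)M_k(z_4)+\gamma_{14}\gamma_{23}V_{14}V_{23}\big].$$
Substitute $V_{14}=\lambda_{14}^kM_k(z_{14})$ and
$$M_k(z_2)M_k(z_3)=Y_k(z_3,z_2)+\gamma_{23}G_k(\lambda_{23})M_k(z_{23}),$$
and do the same with the two pairs exchanged. The martingale $M_k(z_{14})$ has exponentially small increments. Hence $\mathrm EM_k(z_{14})M_k(z_{23})$ and $\mathrm EM_k(z_{14})Y_k(z_3,z_2)$ converge exponentially fast to bounded holomorphic limits, and likewise with the pairs exchanged. The expression becomes
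$$f_1\big[\lambda_{14}^kG_k(\lambda_{23})+\lambda_{23}^kG_k(\lambda_{14})+\lambda_{14}^k\lambda_{23}^k\big]+f_2\lambda_{14}^k+f_3\lambda_{23}^k$$
plus an exponentially small holomorphic term. Summation over $k<l$ gives (6.2). □

Parametrize $\{r=0\}$ near $z_0$ by $z(\theta,\omega)$, with $\omega$ in a small ball $\mathcal O\subset\mathbb R^{2d-1}$. Choose a complex coordinate for which the Wirtinger derivative $\partial r$ is non-zero. Let $\partial_z,\partial_w$ denote differentiation in that coordinate of $z$ and of $w$. Our estimating function is
$$T_l(\theta)=l^{-2d-1}\int_{\mathcal O}(\partial_z^d\partial_w^dY_l^\theta)\big(z(\theta,\omega),\overline{z(\theta,\omega)}\big)\,d\omega.$$
It is real and observable. The derivatives reduce the relative weight of the first generations, which are the source of the random bias.

**Proposition 6.3.** *We have $\mathrm E_\theta T_l(\theta)=0$ and $\mathrm E_\theta T_l(\theta)^2\le Cl^{-d}$.*

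*Proof.* The mean vanishes because $\mathrm EY_l=1$. Let $z,w$ lie on the hypersurface, and put $\lambda=\lambda(z,\bar w)$. Then $|\lambda|$ is the modulus of the normalized inner product of $y\mapsto e^{z\cdot y}$ and $y\mapsto e^{w\cdot y}$, with weights $p_a$ on the steps. Since the steps affinely span $\mathbb R^d$,
$$|\lambda|\le1-c|z-w|^2.\tag{6.3}$$
At $z=w$, the differential of $z\mapsto\lambda$ is a non-zero complex linear form with real part $dr/2$. Its imaginary part therefore does not vanish on the tangent space $\ker dr$.

For each $w$ we can thus choose coordinates $(t,x)\in\mathbb R\times\mathbb R^{2d-2}$ on the hypersurface, centred at $w$ and with uniformly bounded distortion, such that $t=\operatorname{Im}\lambda$. In these coordinates,
$$|1-\lambda|\ge c(|t|+|x|^2),\qquad|\lambda|^l\le e^{-cl|x|^2}.$$
From $G_l(\lambda)=(1-\lambda^l)/(1-\lambda)$ and the trivial bound $|G_l^{(j)}|\le l^{j+1}$, we have for $j\le2d$
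$$l^{-2d-1}|G_l^{(j)}(\lambda)|\le\frac{C}{(1+l|1-\lambda|)^{2d+1}}+\frac{C|\lambda|^l}{1+l|1-\lambda|}.$$
Now differentiate (6.2) and integrate over $\mathcal O^2$. After normalization, the last three terms contribute $O(l^{-2d-1})$. The first contributes at most
$$C\iint\Big\{(1+l|t|+l|x|^2)^{-4d-2}+\frac{e^{-cl|x|^2}}{(1+l|t|)^2}\Big\}\,dt\,dx\le Cl^{-d}.\qquad\square$$

Write $H=\partial_\theta\log\Phi$ and $\dot r=\partial_\theta r=H(2\operatorname{Re}z)-2\operatorname{Re}H(z)$. With $z=z(\theta,\omega)$, define
$$\Psi_l(s)=\int_{\mathcal O}M_l(2\operatorname{Re}z)\,\gamma(z,\bar z)\,|\partial r|^{2d}e^{-2s\operatorname{Re}H(z)}\int_0^1x^{2d}\big(e^{-xs\dot r}-e^{-s\dot r}\big)\,dx\,d\omega.$$

**Proposition 6.4.** *Put $\mathcal R_l(s)=T_l(\theta+s/l)-\Psi_l(s)$. For every $A>0$, $\sup_{|s|\le A}|\mathcal R_l'(s)|\to0$ in $L_2(P_\theta)$.*

*Proof.* Extend $T_l$ holomorphically by evaluating the integrand at $(z(\theta',\omega),\overline{z(\bar\theta',\omega)})$, where $\theta'=\theta+s/l$. By Cauchy's formula, it suffices to show that $\|\mathcal R_l(s)\|_2\to0$ uniformly for bounded complex $s$.

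Use primes for quantities at $\theta'$, and put $F=(\Phi_\theta/\Phi_{\theta'})^l$. Then $F\to e^{-sH}$ on fixed neighbourhoods, and
$$Y_l'=F(z)F(w)Y_l+M_l(z+w)\big[F(z)F(w)\gamma G_l(\lambda)-F(z+w)\gamma'G_l(\lambda')\big].$$

Apply Cauchy's formula to the first term, on circles of radius $1/l$. Its contribution to $T_l(\theta')$ is an average of integrals $l^{-1}\int f(\omega)Y_l(z_\omega,w_\omega)\,d\omega$. Here $f$ is bounded and deterministic, and $(z_\omega,w_\omega)$ is within $O(1/l)$ of $(z(\theta,\omega),\overline{z(\theta,\omega)})$. In the second moment, the factors in (6.2) satisfy $|G_l(\lambda)|\le C\min(l,|1-\lambda|^{-1})$. By (6.3) they are bounded away from the diagonal of $\mathcal O^2$, so this contribution tends to zero in $L_2$.

In the second term, the derivatives of $M_l(z+w)$ are bounded in $L_2$. Hence only the terms in which all $2d$ derivatives fall on $G_l$ survive. At the points of evaluation, $\lambda'=1$ and $l\log\lambda\to-s\dot r$. Therefore
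$$l^{-2d-1}G_l^{(2d)}(\lambda)\to\int_0^1x^{2d}e^{-xs\dot r}\,dx,\qquad l^{-2d-1}G_l^{(2d)}(\lambda')\to\int_0^1x^{2d}\,dx.$$
Since $F(z+w)/(F(z)F(w))\to e^{-s\dot r}$, what remains is $\Psi_l(s)$. □

**Theorem 6.1.** *Let $\Theta$ be a compact set of regular values in the family (2.1). There are functions $\hat\theta_l$ of $U(\cdot,l)$ such that*
$$\lim_{x\to\infty}\limsup_{l\to\infty}\sup_{\theta\in\Theta}P_\theta\big[l^{1+d/2}|\hat\theta_l-\theta|>x\big]=0.$$
*Consequently, $\tau_{\hat\theta_l}(q)-\tau_\theta(q)=O_P(l^{-1-d/2})$ for every $q>0$. Moreover, for $\theta\in\Theta$ and large $l$,*
$$cl^{d+2}\le J_l(\theta)\le Cl^{d+2}\log l.$$

*Proof.* Put $\bar M_l=\int_{\mathcal O}M_l(2\operatorname{Re}z(\theta,\omega))\,d\omega$. Decomposing at depth $k$ bounds $\bar M_l$ below by $c^k$ times a sum of $2^k$ independent copies of $\bar M_{l-k}$. These have mean $|\mathcal O|$ and bounded variance, so Chebyshev's inequality shows that $1/\bar M_l$ is tight.

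In the same way, $\log M_l(v)$ is tight for small real $v$. Choose such a $v$ with $\Phi_0(v)\ne\Phi_1(v)$. Solve
$$\Phi_{\tilde\theta}(v)=\Big(\sum_{|u|=l}e^{v\cdot X_u}\Big)^{1/l}$$
and project the solution onto $\Theta$. This gives $\tilde\theta-\theta=O_P(1/l)$.

Cover $\Theta$ by the middle halves of finitely many intervals on which a function $T_l$ has been constructed. Select an interval whose middle half contains $\tilde\theta$. Let $\hat\theta_l$ be the zero of its $T_l$ nearest to $\tilde\theta$, or $\tilde\theta$ itself if there is none.

The derivative $\dot r$ has constant sign on the patch. For real $|s|\le A$, it follows that $\Psi_l(s)$ has the sign of $s\dot r$, and that $|\Psi_l(s)|\ge c_A\bar M_l|s|$. Propositions 6.3 and 6.4 give, uniformly in $|s|\le A$,
$$T_l(\theta+s/l)=\Psi_l(s)+O_P(l^{-d/2})+o_P(1)|s|.$$
With probability tending to 1 there is therefore a zero in $|s|\le A$, and all such zeros are $O_P(l^{-d/2})$. Since $A$ is arbitrary and $l(\tilde\theta-\theta)$ is tight, the first assertion follows.

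Finally, differentiating $\mathrm E_\theta T_l(\theta)=0$ gives $\mathrm E(T_lS)=-\mathrm ET_l'$. By Proposition 6.4, $|\mathrm ET_l'|=l\,|\mathrm E\Psi_l'(0)+o(1)|\ge cl$. The Cauchy–Schwarz inequality and Proposition 6.3 give $J_l\ge cl^{d+2}$. The upper bound is Theorem 5.1. □

## 7. Beta generators and wavelet data

Now let $W$ have the beta$(\alpha,\alpha)$ distribution with $\alpha\ge1$. This includes the generators used in the simulations of Resnick *et al.* (2003).

In view of Example 2, for wavelet data we let the cascade have an unknown total mass $\mathsf m$. The observation is then $\{\mathsf m^qZ(q,l):q>0\}$. This leaves the two-scale estimator unchanged, and it alters the usual one-scale estimator only by $O(1/l)$.

**Theorem 7.1.** *Fix $\alpha_0\ge1$ and $q>0$ with $q\ne1$. There are constants $c,C>0$ such that, for all large $l$, every function $\hat\tau$ of the wavelet partition function at depth $l$ satisfies*
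$$\sup_{\alpha_0\le\alpha\le\alpha_0+l^{-5}}\ \sup_{1/C\le\mathsf m\le C}P_{\alpha,\mathsf m}\big[|\hat\tau-\tau_\alpha(q)|\ge cl^{-5}\big]\ge\tfrac13.$$
*The same bound holds for functions of $U(\cdot,l)$, with $\mathsf m=1$ known.*

*Proof.* Give $\mathsf m$ an independent gamma$(2\alpha)$ distribution. A gamma$(2\alpha)$ variable split by $W$ yields two independent gamma$(\alpha)$ variables. Each of these has the law of a product of independent beta$(\alpha,\alpha)$ and gamma$(2\alpha)$ variables. By induction on this classical identity,
$$(\mathsf m\mu_u)_{|u|=l}\stackrel d=(e^{-X_u}G_u)_{|u|=l},\qquad X_u=-\sum_{\emptyset<v\le u}\log B_v,$$
where the $B_v$ are beta$(\alpha,\alpha)$, the $G_u$ are gamma$(2\alpha)$, and all are independent. The time-domain data with $\mathsf m=1$ are recovered from this multiset by normalization.

For wavelet data, $G_u$ is replaced by the absolute difference of two independent gamma$(\alpha)$ variables. This has the law of $\sqrt{2G}\,|N|$, with $G$ gamma$(\alpha)$ and $N$ an independent standard normal variable.

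The integral formula for the digamma function gives
$$\partial_\alpha\log\mathrm EB_v^z=\int_0^\infty(e^{-zs}-1)\nu(s)\,ds,\qquad\nu(s)=\frac{2e^{-2\alpha s}-e^{-\alpha s}}{1-e^{-s}}.\tag{7.1}$$
The last factor $G_u$ obeys the same formula with a density $\tilde\nu$. This density is $-2e^{-2\alpha s}/(1-e^{-s})$ in the time domain and $-2e^{-2\alpha s}/(1-e^{-2s})$ for wavelets. In both cases
$$|\nu|+|\tilde\nu|\le C\nu_0,\qquad\nu_0(s)=(1+s^{-1})e^{-\alpha s}.$$

Let $g$ be a symmetric Schwartz function of the $2^l$ negative logarithms of the observed values, with $|g|\le1$. Let $\sigma_v^s$ add $s$ to the coordinates below $v$, and put
$$D_k(s)=\sum_{|v|=k}\mathrm E(\sigma_v^s-1)g.$$
Differentiating the joint characteristic function and applying Fourier inversion gives
$$\partial_\alpha\mathrm Eg=\sum_{k=1}^l\int D_k\,\nu\,ds+\int D_l\,\tilde\nu\,ds.\tag{7.2}$$
Since $\sigma_v^s=\sigma_{v0}^s\sigma_{v1}^s$,
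$$D_k-D_{k+1}=\sum_{|v|=k}\mathrm E(\sigma_{v0}^s-1)(\sigma_{v1}^s-1)g.\tag{7.3}$$

A beta$(\alpha,\alpha)$ variable is a product of independent beta$(\alpha,1)$ and beta$(\alpha+1,\alpha-1)$ variables, the second being 1 when $\alpha=1$. So $-\log B_v$ has an independent summand $\eta_v$ that is exponential with rate $\alpha$. Under the expectation, $\sigma_v^s-1$ may therefore be replaced by multiplication by $\chi_s(\eta_v)$, where
$$\chi_s(x)=e^{\alpha s}1_{[x>s]}-1.$$
The variable $\chi_s(\eta_v)$ has mean zero, variance $e^{\alpha s}-1$, and absolute mean $2(1-e^{-\alpha s})$. In particular, $\int|D_1|\nu_0\,ds\le C$.

Condition on the first $k$ generations, and fix $v$ with $|v|=k$. Let $\mathcal A_v$ be the set of nodes $w$ of depth $k+1$ whose parent $w^-$ satisfies
$$X_{w^-}\le X_v<X_{w^-}+\eta_w.$$
It contains $v0$ and $v1$. Given $\mathcal A_v$, the overshoots $X_{w^-}+\eta_w-X_v$ are i.i.d. exponential, and the conditional mean of $g$ is a symmetric function of them.

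We may thus replace $\chi_s(\eta_{v0})\chi_s(\eta_{v1})$ by its average over all pairs of overshoots. These products are orthogonal. Hence the conditional contribution of $v$ to (7.3) is at most
$$\min\big\{4,\ 2(e^{\alpha s}-1)/|\mathcal A_v|\big\}$$
in absolute value. Its integral against $\nu_0$ is at most $C(1+\log|\mathcal A_v|)/|\mathcal A_v|\le Cl/|\mathcal A_v|$.

Suppose $X_v$ is the $i$th smallest position of depth $k$ in its interval $[j,j+1)$. Each child of its $i-1$ predecessors belongs to $\mathcal A_v$ independently with probability at least $e^{-\alpha}$. So the conditional mean of $1/|\mathcal A_v|$ is at most $C/i$, and the sum of these means over one interval is at most $Cl$.

The expected number of occupied intervals is at most $1+\mathrm E\max_{|v|=k}X_v\le Cl$, because $\mathrm EB_v^{-1/2}<\infty$. Consequently,
$$\int|D_k-D_{k+1}|\,\nu_0\,ds\le Cl^3,\qquad\int|D_k|\,\nu_0\,ds\le Cl^4,$$
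and (7.2) gives $|\partial_\alpha\mathrm Eg|\le Cl^5$.

For small $c'$, the laws of the data at $\alpha_0$ and $\alpha_0+c'l^{-5}$ are therefore within $1/10$ in total variation. Choose $C$ so that both gamma priors give $[1/C,C]$ probability at least $19/20$. The testing argument of Corollary 5.1 now applies, provided $\partial_\alpha\tau_\alpha(q)\ne0$. By (7.1), this derivative is a positive multiple of
$$\int_0^\infty\frac{1-e^{-qs}}{1-e^{-s}}\,(e^{-\alpha s}-2e^{-2\alpha s})\,ds.$$
The first factor is strictly monotone for $q\ne1$. The second changes sign once and has integral zero. So the integral is non-zero. □

## 8. Concluding remarks

Theorem 7.1 shows that, for the beta generators it covers and unknown total mass, the second scale used by Resnick *et al.* (2003) is essential. No bias correction computed from the partition function at one depth can match its exponential rate. For the family (2.1) with $m=2$ and known total mass, Example 2 and Corollary 5.1 show that one scale of the Haar partition function is exponentially more accurate than one scale of the time-domain partition function.

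The estimator of Section 6 uses the exact arithmetic of the masses. Its purpose is to show that the exponent in the lower bound is correct, and we do not propose it for measured traces.

Three questions remain open.

1. Can the logarithm in Theorem 5.1 be removed?
2. Does an atom of the generator at $\frac12$ change the rate?
3. What is the correct exponent for beta generators? The case $d=1$ suggests $3/2$, but we have not proved this.
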